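# A randomized approximation scheme for bin-packing that obeys the Bellman principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of fit algorithms by Demange, Monnot and Paschos rests on a Bellman-like principle: if some bins are deleted from the output and the algorithm is run on the remaining items, it returns the remaining bins. We ask how well an efficient algorithm with this property can perform. First-fit-decreasing has differential ratio 3/4 and asymptotic standard ratio 11/9. We first give, for every $\epsilon>0$, randomized polynomial-time algorithms that obey the principle and achieve, in expectation, differential ratio $1-\epsilon$ and asymptotic standard ratio $1+\epsilon$, respectively. Here items keep their names and all runs use the same random tape. Next, we obtain the same guarantees deterministically and without names, in time $n^{O_\epsilon(\log C(\log\log C)^2)}$ for $n$ sizes with common denominator $C$. This is quasi-polynomial when $C$ is polynomially bounded. Finally, we show that our deterministic method, which puts small monotone surcharges on the bins, cannot run in polynomial time on all lists unless **NP** = **RP**.

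## 1 Introduction

An instance of bin-packing (BP) is a list $L$ of $n$ items with rational sizes in $(0,1]$. A *bin* is a non-empty set of items of total size at most 1, and a *packing* is a partition of $L$ into bins. We write $\beta(L)$ for the least number of bins in a packing, and $\lambda_{\mathtt A}(L)$ for the number of bins in the packing $\mathtt A(L)$ returned by an algorithm $\mathtt A$.

The *standard* ratio of $\mathtt A$ on $L$ is $\lambda_{\mathtt A}(L)/\beta(L)$. The *differential* ratio is $(n-\lambda_{\mathtt A}(L))/u(L)$, where
$$u(L)=n-\beta(L)$$
is the largest number of bins, out of $n$, that can be left unused.

Demange, Monnot and Paschos [5] determine the differential ratios of first-fit, best-fit and their decreasing versions `FFD` and `BFD`. Their proofs remove a few bins from the solution computed on a worst instance, and use the fact that the algorithm rebuilds the other bins. They call this fact a *Bellman-like principle* ([5], lemma 2), since optimal solutions behave in the same way.

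In this paper we treat the principle as a requirement. It has a practical meaning: if a shipment is divided among several depots, bin by bin, and each depot recomputes its own packing, then no item has to move. Simple greedy rules meet this requirement, and so does exact optimization with suitable tie-breaking. *Can an approximation scheme meet it?*

## 2 About the Bellman-like principle

Each item has a size and a *name*. The name is a positive integer, such as the index $i$ of $x_i$. Names within a list are distinct, and items keep them in sublists. We use the same letter for an item and its size.

**Definition 1.** An algorithm $\mathtt A$ is *consistent* if, for every list $L$ and every set of bins $Q\subseteq\mathtt A(L)$,
$$\mathtt A\Big(\bigcup_{b\in Q}b\Big)=Q.\qquad ∎$$

The word comes from fair allocation, where the analogous axiom has been studied at length [1, 16]. Among the polynomial BP-algorithms known to be consistent, the best guarantees we are aware of are those of `FFD` and `BFD`: differential ratio 3/4 [5] and asymptotic standard ratio 11/9 [12].

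Without consistency, much more is possible. BP has a differential approximation scheme [4] and an asymptotic standard one [7], and even a logarithmic additive error is attainable [10, 13]. However, the standard schemes group items by their ranks in the whole list, and the groups change when bins are deleted. For example, linear grouping sets aside the largest group of items; run on the other bins, it sets aside another group. To our knowledge, the existence of a consistent scheme has not been considered before.

We construct two such schemes, by different methods.

- The first (section 4) is randomized. For almost every random tape it is polynomial and consistent on all lists simultaneously. On each list fixed independently of the tape, its expected differential ratio is at least $1-\epsilon$.
- The second (section 5) is deterministic, and remains consistent if sublists are renumbered. It is quasi-polynomial when the sizes have a polynomially bounded common denominator, a case in which BP is already **NP**-hard [9].

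Each has a variant with guarantee $(1+\epsilon)\beta(L)+1$. Section 6 shows a limit of the second method.

Several ingredients are borrowed. Lemma 1 is the familiar fact that lexicographically refined optima of integer programs form an order ideal [15]. Replacing items by smaller ones along the sorted list is the idea of [7]. Sampling has been used to estimate $\beta$ [3], and instances with few small items are known to be easy [2]. Our random offset is a form of the shifting technique [11]. Exact optimization of a modified problem, in order to secure a structural property, is common in mechanism design [6, 14].

## 3 Lexicographic optima and preliminary results

Order items by decreasing size, and equal sizes by increasing name. Write each bin as the sequence of its items in this order, and compare bins lexicographically, a proper prefix coming first. Given two packings $P\ne P'$ of the same list, say that $P$ *precedes* $P'$ if the first bin of the symmetric difference $P\triangle P'$ belongs to $P$. This is a total order.

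A *cost function* $c$ assigns to each bin a value in $\mathbb R\cup\{+\infty\}$, finite for one-item bins. The cost of a packing is the sum of the costs of its bins. Let $\mathtt{LEX}_c(L)$ be the first packing of minimum cost. When $c\equiv1$, we write $\mathtt{LEX}$.

**Lemma 1.** *For every cost function $c$, $\mathtt{LEX}_c$ is consistent.*

**Proof.** Let $P=\mathtt{LEX}_c(L)$, let $Q\subseteq P$, and let $Q'$ be the packing that $\mathtt{LEX}_c$ returns on the items of $Q$. Suppose $Q'\neq Q$ and put $P'=(P\setminus Q)\cup Q'$. If $Q'$ is cheaper than $Q$, then $P'$ is cheaper than $P$. Otherwise the costs are equal and $Q'$ precedes $Q$. Since $P\triangle P'=Q\triangle Q'$, $P'$ then precedes $P$. Both cases contradict the choice of $P$. ∎

The *saving* of a set $P$ of disjoint bins is $\sum_{b\in P}(|b|-1)$. Thus $u(L)$ is the largest saving of a packing of $L$.

**Lemma 2.**

1. *Adding an item increases $u$ by 0 or 1. Replacing an item by one that is no larger does not decrease $u$.*
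2. *For every integer $k\ge2$, $L$ has a packing with at most $k$ items per bin and saving at least $(1-1/k)u(L)$.*

**Proof.** Adding an item increases $\beta$ by 1 or 0, and shrinking an item does not increase $\beta$. This gives item 1. For item 2, split each bin $b$ of an optimal packing into $\lceil |b|/k\rceil\le 1+(|b|-1)/k$ bins. ∎

The next lemma allows us to work with the differential ratio only. Given $\mathtt A$ and $0<\alpha\le1/2$, define $\mathtt A^+$ as follows. Run $\mathtt A$ on the list $L_\alpha$ of items larger than $\alpha$, and arrange the resulting bins in the order above. Then insert the other items, in the order above, by first-fit, appending new bins at the end.

**Lemma 3.** *If $\mathtt A$ is consistent, so is $\mathtt A^+$. If $\mathtt A$ has (expected) saving at least $(1-\alpha^2)u$ on every list, then $\mathtt A^+$ uses (in expectation) at most $(1+3\alpha)\beta(L)+1$ bins.*

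**Proof.** Let $Q\subseteq\mathtt A^+(L)$ and run $\mathtt A^+$ on the items of $Q$. The non-empty sets $b\cap L_\alpha$, $b\in Q$, are bins of $\mathtt A(L_\alpha)$. So the first phase rebuilds them, in the same relative order.

Now consider the insertion of an item $x$, and assume inductively that the bins of $Q$ have the same contents in both runs. In the original run, $x$ was refused by all bins before its own, including those of $Q$. Hence it enters, or opens, the same bin in the second run. This proves consistency.

If first-fit opens a bin, then all bins but the last are filled above $1-\alpha$. Therefore
$$\lambda_{\mathtt A^+}(L)\le\max\{\lambda_{\mathtt A}(L_\alpha),\,(1+2\alpha)\beta(L)+1\}\le(1+2\alpha)\beta(L)+1+\big(\lambda_{\mathtt A}(L_\alpha)-\beta(L_\alpha)\big).$$
The last term has expectation at most $\alpha^2u(L_\alpha)\le\alpha^2|L_\alpha|\le\alpha\beta(L)$. ∎

## 4 A randomized consistent scheme

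We will see that little is lost by splitting a list into random groups of large constant size and packing each group optimally. A consistent algorithm cannot simply choose the number of groups from $n$, because $n$ changes when bins are deleted. We therefore use a fixed infinite hierarchy of partitions, from fine to coarse. Consecutive partitions are so far apart that, usually, the relevant items are almost all isolated in one partition and form large groups in the next.

Fix $0<\epsilon<1$. With logarithms in base 2, set
$$k=\lceil10/\epsilon\rceil,\qquad T=(k+1)k^3,\qquad w=k\lceil\log(kT)\rceil,\qquad M=2^w.$$

The random tape consists of a uniform $\theta\in\{1,\dots,w\}$ and uniform bits $r_{ij}$ ($i\ge1$, $j\ge0$), all independent. The *label* of the item whose name has binary expansion $\sum_j v_j2^j$ is the infinite word with $i$-th bit $\sum_j r_{ij}v_j \bmod 2$. Two distinct non-zero vectors over $\mathrm{GF}(2)$ are linearly independent, so the labels are uniform and pairwise independent.

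Put $d_0=0$ and $d_i=\theta+(i-1)w$ for $i\ge1$. For a set $X$ of items and a binary word $z$, let $X_z$ be the set of items of $X$ whose labels begin with $z$.

```
BEGIN /*MERGE*/
   let i* be the least i such that the labels of L
       have distinct prefixes of length d_i;
   R ← L;
   FOR i ← i* − 1 DOWNTO 0 DO                     /*round i*/
      FOR each word z of length d_i with R_z ≠ ∅ DO
         close the bins of LEX(R_z) having at least two items;
         remove their items from R;
      OD
   OD
   OUTPUT the closed bins, and one bin per item of R;
END. /*MERGE*/
```

Additional rounds with $i\ge i^*$ would close no bin. We may therefore start at any higher index without changing the output.

**Lemma 4.** *For almost every tape, `MERGE` runs in polynomial time on all lists. On any fixed list, it performs $O_\epsilon(n\log n)$ operations in expectation, where an addition, a comparison or the evaluation of a label bit counts as one operation.*

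**Proof.** Call an item *small* if its size is at most $1/2$, and *large* otherwise. An optimal packing leaves at most one small item alone in a bin. A set $R_z$ treated in round $i$ is the union of at most $2^{d_{i+1}-d_i}\le M$ sets left by round $i+1$ (or of at most $M$ single items, in the first round). So it contains at most $M$ small items.

Suppose $R_z$ has more than $M$ large items, and let $x$ be its first item. In an optimal packing some large item $y$ is alone. Exchanging $x$ and $y$ gives an optimal packing containing $\{x\}$, which is the first of all possible bins. Hence $\{x\}\in\mathtt{LEX}(R_z)$, and by lemma 1 the other bins form $\mathtt{LEX}(R_z\setminus\{x\})$.

By repetition, exhaustive search is needed only on the small items and the last $M$ large ones, that is, on at most $2M$ items. A round thus takes $O_\epsilon(n)$ operations.

Let $D$ be the least prefix length that separates the labels of $L$. There are at most $D$ rounds, and the tree of prefixes is built in $O(n(D+w))$ operations. Since $\Pr[D>d]\le n^22^{-d}$, we have $\mathbb E D=O(\log n)$.

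Finally, two names below $2^\nu$ can share their first $2\nu$ label bits only if the first $2\nu$ rows of $(r_{ij})$ annihilate a non-zero vector of $\mathrm{GF}(2)^\nu$. This has probability at most $2^{-\nu}$. By the Borel–Cantelli lemma, for almost every tape there is a $\nu_0$ such that $D\le2\max\{\nu,\nu_0\}$ for all $\nu$ and all lists with $\nu$-bit names. ∎

**Lemma 5.** *For every tape that gives distinct labels to distinct names, `MERGE` is consistent.*

**Proof.** Let $Q$ be a set of output bins for $L$, and let $L'$ be their union. Run the algorithm on $L$ and on $L'$, starting at the same index. We show by induction that the second run always has remainder $R\cap L'$, and closes exactly those bins of the first run that lie in $L'$.

Consider the step that treats $z$. Each bin of $\mathtt{LEX}(R_z)$ either has one item or is a bin of the final output. In both cases it is contained in $L'$ or disjoint from $L'$. So $R_z\cap L'$ is a union of bins of $\mathtt{LEX}(R_z)$. By lemma 1, these bins form $\mathtt{LEX}(R_z\cap L')$, which completes the induction. The second run therefore outputs $Q$. ∎

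**Lemma 6.** *Let $I$ be a list of $N$ items having a packing $P$ with saving $s$ and at most $k$ items per bin. Send the items to $m$ groups $I_z$, uniformly and pairwise independently. If $m=1$ or $m\le N/T$, then*
$$\mathbb E\sum_z u(I_z)\ge s-3N/k.$$

**Proof.** The case $m=1$ is clear, so assume $m\le N/T$. Put $a=\lceil N/k\rceil\le2N/k$. Sort $I$ by increasing size and cut it into consecutive blocks $G_1,\dots,G_q$ of $a$ items, the last one possibly shorter.

Fix a group $z$. Independently of the groups and of each other, select the bins of $P$ with probability $1/m$ each. Their union $J$ satisfies $\mathbb E\,u(J)\ge s/m$. Let $X_i=|J\cap G_i|$ and $Y_i=|I_z\cap G_i|$.

Delete from $J$ its items in $G_1$ and, for each $i<q$, $(X_{i+1}-Y_i)^+$ of its items in $G_{i+1}$. The surviving items of $G_{i+1}$ can be replaced by distinct items of $I_z\cap G_i$, which are no larger. By item 1 of lemma 2,
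$$u(I_z)\ge u(J)-X_1-\sum_{i<q}(X_{i+1}-Y_i)^+.\tag{1}$$

For $i<q$ we have $\mathbb EX_{i+1}\le a/m=\mathbb EY_i$. Moreover, $\operatorname{Var}Y_i\le a/m$ and
$$\operatorname{Var}X_{i+1}\le\frac1m\sum_{b\in P}|b\cap G_{i+1}|^2\le\frac{ka}{m}.$$
If a variable has non-positive mean, the mean of its positive part is at most its standard deviation. Hence $\mathbb E(X_{i+1}-Y_i)^+\le\sqrt{(k+1)a/m}$. Sum expression (1) over the groups. Using $(q-1)a\le N$ and $m/a\le k/T$, we get
$$\mathbb E\sum_zu(I_z)\ge s-a-N\sqrt{(k+1)m/a}\ge s-\frac{2N}k-\frac Nk.\qquad ∎$$

**Theorem 1.** *For almost every tape, `MERGE` is a consistent polynomial-time algorithm on lists of named items. For every list $L$,*
$$\mathbb E\,[\,n-\lambda_{\mathtt{MERGE}}(L)\,]\ge(1-\epsilon)\,(n-\beta(L)).$$

**Proof.** The first assertion follows from lemmas 4 and 5. For the second, assume $u(L)>0$. Take the packing given by item 2 of lemma 2 and discard its one-item bins. Let $I$ be the set of remaining items, $N=|I|$, and $s$ the saving. Then
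$$s\ge(1-1/k)u(L),\qquad 0<N\le2s.$$

Let $i$ be the largest index such that $i=0$ or $2^{d_i}\le N/T$. Call $\theta$ *good* if $2^{d_{i+1}}\ge kN$. If $\theta$ is not good, then $d_{i+1}$ lies in the open interval $(\log(N/T),\log(kN))$. This interval contains at most $w/k$ integers, and $d_{i+1}\equiv\theta\pmod w$. So $\theta$ is good with probability at least $1-1/k$.

Fix a good $\theta$, and start the algorithm at an index larger than $i$. Call an item of $I$ *crowded* if it shares its first $d_{i+1}$ label bits with another item of $I$. The number $K$ of crowded items satisfies
$$\mathbb EK\le N^22^{-d_{i+1}}\le N/k.$$

Let $F$ be the set of bins closed before round $i$, and let $R$ be the remainder at that moment. The items of a bin of $F$ share their first $d_{i+1}$ label bits, so such a bin contains at most one uncrowded item of $I$. Hence $|I\setminus R|\le|F|+K$.

Each bin of $F$ saves at least 1. Round $i$ saves $\sum_zu(R_z)$, where $z$ ranges over the words of length $d_i$. By item 1 of lemma 2,
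$$n-\lambda_{\mathtt{MERGE}}(L)\ \ge\ |F|+\sum_zu(I_z)-|I\setminus R|\ \ge\ \sum_zu(I_z)-K.\tag{2}$$

By lemma 6 with $m=2^{d_i}$, the right-hand side has expectation at least $s-4N/k\ge(1-8/k)s$. For the other values of $\theta$, the saving is non-negative. The expected saving is therefore at least
$$(1-1/k)^2(1-8/k)\,u(L)\ge(1-\epsilon)\,u(L).\qquad ∎$$

Lemma 3 with $\alpha=\epsilon/3$, applied to `MERGE` with accuracy $\alpha^2$, gives the standard counterpart.

**Theorem 2.** *For every $\epsilon>0$, there is a randomized algorithm on lists of named items that is consistent and polynomial for almost every tape, and uses at most $(1+\epsilon)\beta(L)+1$ bins in expectation on every list $L$.*

**Remark 1.** Names serve only to distinguish equal items. On lists of pairwise distinct sizes, the binary code of each reduced fraction can be used as its name. Note also that the constant in lemma 4 is doubly exponential in $\epsilon^{-1}\log\epsilon^{-1}$. ∎

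## 5 A deterministic consistent scheme

By lemma 1, it suffices to find a cost function close to 1 that can be minimized exactly. We charge a bin slightly more when more binary digits are needed to verify that its items fit. This forces every minimum-cost packing to be simple at each scale.

Fix $0<\epsilon<1$ and now let $k=\lceil2/\epsilon\rceil$. Put $\lceil x\rceil_\ell=2^{-\ell}\lceil2^\ell x\rceil$ for integers $\ell\ge0$, and $\lceil x\rceil_\infty=x$. The *level* of a bin $b$ is the least $\ell\in\{0,1,\dots,\infty\}$ with $\sum_{x\in b}\lceil x\rceil_\ell\le1$. Set
$$\eta_\ell=\frac1{k\,2^j(j+1)(j+2)}\quad(2^j\le\ell<2^{j+1},\ j\ge0),\qquad c_\ell=1+\sum_{1\le t\le\ell}\eta_t.$$
The sequence $(\eta_\ell)$ is non-increasing, $c_0=1$ and $c_\infty=1+1/k$.

A bin of level $\ell$ costs $c(b)=c_\ell$ if $|b|\le k$, and $+\infty$ otherwise. In particular, one-item bins cost 1. Our algorithm is $\mathtt{LEX}_c$. It uses names only to order equal items, so renumbering a sublist in the same order does not affect it.

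Let $C\ge16$ be a common denominator of the sizes, and put $h=\lceil\log(kC)\rceil$. These numbers enter the computation of $\mathtt{LEX}_c$, but not its definition. Rounding adds less than $2^{-\ell}$ to each item, so
$$|b|\le k\ \text{ and }\ 1-\sum_{x\in b}x\ge k2^{-\ell}\quad\Longrightarrow\quad b\text{ has level at most }\ell.\tag{3}$$

A bin of finite cost that is not full has free space at least $1/C$, hence level at most $h$. If a full bin has finite level, the denominators of its sizes are powers of 2 dividing $C$, and its level is again at most $h$. So only the levels in $\Lambda=\{0,1,\dots,h,\infty\}$ occur. Put
$$W=5k\,(1+1/\eta_{h+1})=O(k^2h\log^2h).$$

**Lemma 7.** *In a minimum-cost packing, for each $\ell\in\Lambda$, the items in bins of level at least $\ell$ have at most $W$ distinct rounded sizes $\lceil x\rceil_\ell$.*

**Proof.** For $\ell=0$ there is only one rounded size. For $\ell>0$, choose one representative item for each rounded size in question, and suppose there are more than $W$ representatives.

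We select representatives $x_1>\dots>x_r$ lying in distinct bins $b_1,\dots,b_r$, with $r>W/(5k)$. We then perform a *shift*: $x_1$ moves to a new bin, and $x_{i+1}$ takes the place of $x_i$ for each $i<r$. The new bin costs 1, and the cost of $b_r$ does not increase. We show that the selection can be made so that each of $b_1,\dots,b_{r-1}$ becomes cheaper by at least $\eta_{h+1}$.

**Case 1: $1\le\ell\le h$.** Select representatives greedily. After each selection, discard those in the same bin and those whose rounded size is within $2k2^{-\ell}$ of the selected one. Each step uses up at most $5k$ representatives. The selected rounded sizes differ by at least $(2k+1)2^{-\ell}$, so $x_i-x_{i+1}>k2^{-(\ell-1)}$. By expression (3), each $b_i$, $i<r$, has level at most $\ell-1$ after the shift. Its cost falls by at least $\eta_\ell\ge\eta_{h+1}$.

**Case 2: $\ell=\infty$.** Select one representative from each bin containing any. This keeps at least a fraction $1/k$ of them. After the shift, $b_i$ is not full for $i<r$, so its level is at most $h$. Its cost falls by at least $c_\infty-c_h\ge\eta_{h+1}$.

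In both cases $(r-1)\eta_{h+1}>1$. The shift thus lowers the total cost, a contradiction. ∎

**Lemma 8.** *For $n\ge2$, $\mathtt{LEX}_c(L)$ can be computed in time $n^{O(W)}$.*

**Proof.** We first compute the minimum cost $\mathrm{opt}_c(L)$. Write $\lceil X\rceil_\ell$ for the multiset of rounded sizes of $X$, and $\ell'$ for the successor of $\ell\ne\infty$ in $\Lambda$. Note that $\lceil\lceil x\rceil_{\ell'}\rceil_\ell=\lceil x\rceil_\ell$.

An *$\ell$-state* is a sub-multiset of $\lceil L\rceil_\ell$ with at most $W$ distinct values. A *profile* is a sequence $(U_\ell)_{\ell\in\Lambda}$, where $U_\ell$ is an $\ell$-state, such that
$$U_0=\lceil L\rceil_0,\qquad\lceil U_{\ell'}\rceil_\ell\subseteq U_\ell\quad(\ell\neq\infty).$$
Put $V_\infty=U_\infty$, and $V_\ell=U_\ell\setminus\lceil U_{\ell'}\rceil_\ell$ otherwise. The *value* of the profile is $\sum_\ell c_\ell\,\beta_k(V_\ell)$, where $\beta_k$ is the least number of bins when each holds at most $k$ items. We claim that the least value equals $\mathrm{opt}_c(L)$.

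Given a minimum-cost packing, let $U_\ell$ consist of the rounded sizes of the items in bins of level at least $\ell$. By lemma 7 this is a profile. The bins of level $\ell$ yield a packing of $V_\ell$, so the value is at most $\mathrm{opt}_c(L)$.

Conversely, given a profile, choose successively sets $S_\infty\subseteq S_h\subseteq\dots\subseteq S_0=L$ with $\lceil S_\ell\rceil_\ell=U_\ell$. Each extension is possible because
$$\lceil S_{\ell'}\rceil_\ell=\lceil U_{\ell'}\rceil_\ell\subseteq U_\ell\subseteq\lceil L\rceil_\ell.$$
The items added at step $\ell$ round to $V_\ell$. They therefore fit in $\beta_k(V_\ell)$ bins of cost at most $c_\ell$ each. This proves the claim.

There are at most $(n^2+1)^W$ states per level. Sub-multisets of states are states, so $\beta_k$ can be tabulated for all of them by dynamic programming, removing one bin at a time. A best profile is then a shortest path through $h+2$ layers of states. As $k,h\le W$, this takes time $n^{O(W)}$. The same procedure applies to every sublist.

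It remains to break ties. Start with $R=L$ and scan the bins of at most $k$ items in order. Accept $b$, and remove its items from $R$, whenever
$$b\subseteq R\quad\text{and}\quad c(b)+\mathrm{opt}_c(R\setminus b)=\mathrm{opt}_c(R).$$
Let $P=\mathtt{LEX}_c(L)$, and assume that the bins accepted before $b$ are exactly the bins of $P$ before $b$. If $b\in P$, it passes the test. If $b\notin P$ passed the test, some minimum-cost packing would contain $b$ and all earlier bins of $P$. That packing would precede $P$, which is impossible. So the scan returns $P$. ∎

**Theorem 3.** *For every fixed $\epsilon>0$, there is a deterministic consistent algorithm with differential ratio at least $1-\epsilon$, and one that uses at most $(1+\epsilon)\beta(L)+1$ bins. Both use only the relative order of the names. On $n\ge2$ sizes with common denominator $C\ge16$, both run in time*
$$n^{O_\epsilon(\log C\,(\log\log C)^2)}.$$

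**Proof.** Consistency and the running time of $\mathtt{LEX}_c$ follow from lemmas 1 and 8. Take the packing given by item 2 of lemma 2, with saving $s\ge(1-1/k)u(L)$. It has $n-s$ bins, of which at most $s$ contain more than one item. Its cost is thus at most $n-s+s/k$. Since every bin costs at least 1,
$$n-\lambda_{\mathtt{LEX}_c}(L)\ge(1-1/k)s\ge(1-1/k)^2u(L)\ge(1-\epsilon)u(L).$$
Lemma 3 gives the second algorithm. ∎

## 6 A limit of monotone surcharges

One might hope that other surcharges would remove $C$ from the exponent. Call a cost function *mild* if it depends only on the sizes and, on bins of at most three items, takes values in $[1,1+1/40]$ and does not decrease when an item grows. The cost function of section 5 is mild for $k\ge40$.

**Theorem 4.** *If, for some mild cost function $c$, a minimum-cost packing of every list can be found in polynomial time, then* **NP** = **RP**.

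**Proof.** We use numerical three-dimensional matching, which is **NP**-complete [8, 9]. After a translation, an instance consists of three lists $(a_i)$, $(a'_i)$, $(a''_i)$ of $m$ integers each, with total sum 0 and absolute values at most an integer $U\ge1$. The question is whether they can be split into $m$ zero-sum triples, each with one member from each list.

Put $\tau_j=(4U+1)^{-j}/(1000m)$ for $0\le j\le m$. Choose, independently and uniformly, an index $j\in\{1,\dots,m\}$ and multiples $p\in[0.26,0.261)$ and $q\in[0.34,0.341)$ of $\tau_m$. Let $r=1-p-q$, and create the $3m$ items
$$p+(4a_i-1)\tau_j,\qquad q+(4a'_i-1)\tau_j,\qquad r+(4a''_i-1)\tau_j.$$
They have polynomial length and lie within $0.003$ of $0.26$, $0.34$ and $0.40$, respectively. We answer yes if the minimum-cost packing found has $m$ bins.

Every bin holds at most three items, so every packing has at least $m$ bins. Call a bin *mixed* if it has one item of each kind. Three items of different kinds fit together exactly when their integers have sum at most 0. Every other triple drawn from $0.26$, $0.34$, $0.40$ has sum at most $0.94$ or at least $1.02$. Hence every non-mixed bin has free space at least $0.05$.

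A packing with $m+t$ bins has total free space $t+3m\tau_j<t+0.05$. It therefore has at most $20t$ non-mixed bins. For $t=0$, all its bins are mixed. Their integer sums are non-positive and add up to 0, so they give a solution. Thus we never answer yes wrongly.

Now suppose that a solution exists, and fix one. Let
$$g(\tau)=c(\{p-\tau,q-\tau,r-\tau\}),\qquad\gamma=g(\tau_{j-1}).$$
By monotonicity, every mixed bin costs at least $\gamma$. Every other bin costs at least $\gamma-1/40$. So a packing with $m+t$ bins, $t\ge1$, costs at least
$$(m+t)\gamma-20t/40\ge m\gamma+1/2.\tag{4}$$

A triple $(a,a',a'')$ of the solution gives the bin $\{\tilde p-\tau_j,\tilde q-\tau_j,\tilde r-\tau_j\}$, where
$$\tilde p=p+4a\tau_j,\qquad\tilde q=q+4a'\tau_j,\qquad\tilde r=1-\tilde p-\tilde q.$$
Both displacements are multiples of $\tau_m$ of absolute value at most $\tau_0$. Given $j$, the laws of $(\tilde p,\tilde q)$ and $(p,q)$ are therefore at total variation distance at most $2\tau_0/0.001=2/m$. So the expected cost of this bin is at most $\mathbb E\,g(\tau_j)+2/(40m)$. Telescoping over $j$ gives
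$$\mathbb E\,[g(\tau_j)-\gamma]=\frac1m\,\mathbb E\,[g(\tau_m)-g(\tau_0)]\le\frac1{40m}.$$

The packing given by the solution thus costs $m\gamma+Z$, where $Z\ge0$ and $\mathbb EZ\le3/40$. By Markov's inequality, $Z<1/2$ with probability at least $17/20$. In that event, expression (4) shows that every minimum-cost packing has $m$ bins, and we answer yes. ∎

## 7 Conclusions

The Bellman-like principle of [5] is compatible with arbitrarily good approximation, in both the differential and the asymptotic standard sense. With named items and a shared random tape, polynomial time suffices for guarantees in expectation. Without either, quasi-polynomial time suffices when the sizes have a polynomially bounded common denominator.

We have not settled whether a deterministic consistent scheme can run in polynomial time on all lists. Theorem 4 concerns only the exact minimization of mild cost functions. Unless **NP** = **RP**, such a scheme would have to use costs of another kind, or obtain consistency without minimizing a sum of bin costs.
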